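# When Parallel Queries Help: Convex Optimization in Mismatched $\ell_p/\ell_q$ Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether parallel queries speed up the minimization of an $\ell_q$-Lipschitz convex function over the unit $\ell_p$ ball when $p<q$ and the dimension is high. We show that the optimal error after $T$ rounds of polynomially many queries is, up to logarithmic factors, $T^{-\nu}$ with $\nu=\min\{1/p,\ 1/2+2(1/p-1/q)\}$. The sequential exponent is given by the same formula without the factor 2. Hence parallelism gives a polynomial speedup exactly when $p<q<2$. The algorithm queries only feasible points, and neither its number of rounds nor its number of queries depends on the dimension. The lower bounds hold for randomized algorithms and every local oracle. For $q\ge2$ they extend to smooth and weakly smooth objectives, where they show that the best sequential methods remain nearly optimal.

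## 1 Introduction

Large convex programs are often solved on hardware that evaluates many subgradients at once. The relevant cost is then the number of adaptive rounds, a measure introduced by Nemirovski [19]. In high dimension, most known results are negative. Diakonikolas and Guzmán [9] showed that, for $1<p<\infty$, minimizing an $\ell_p$-Lipschitz function over the unit $\ell_p$ ball takes as many rounds with polynomially many queries per round as with one. They also examined a non-standard setting, in which the feasible set and the Lipschitz condition refer to different norms: a Euclidean ball and $\ell_q$-Lipschitz objectives, with $q\le 2$. Parallel queries do not help there either.

The opposite mismatch arises when an $\ell_p$ constraint promotes sparsity while the objective is $\ell_q$-Lipschitz for some $q>p$. Its sequential complexity was posed as an open problem in [12] and settled recently [5]. In this setting a hard instance cannot be spread over many coordinates for free: a flat vector on $n$ coordinates with unit $\ell_p$ norm has $\ell_q$ norm only $n^{-(1/p-1/q)}$. Yet spreading is how the known parallel lower bounds hide their instances. We therefore ask:

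> *Does a mismatch between the two norms make parallel queries useful?*

We answer this question for every pair $p<q$.

### 1.1 Our Results

Let $d$ be the dimension, $K$ the number of queries per round, and $\varepsilon$ the accuracy. Throughout,
$$s=\frac1p-\frac1q,\qquad \nu=\min\Big\{\frac1p,\ \frac12+2s\Big\}.$$

**Main Theorem.** *Fix $1\le p<q\le\infty$. There is a constant $C$ with the following property. Let $\varepsilon\le 1/2$, $K\ge\varepsilon^{-C}$ and $d\ge(\varepsilon^{-1}\ln K)^C$. If $q=\infty$, assume also $\ln d\ge C\ln^2(\varepsilon^{-1}\ln K)$. Then the round complexity of $\ell_q$-Lipschitz convex minimization over the unit $\ell_p$ ball is $\varepsilon^{-1/\nu}$, up to a factor $(\ln K)^{O(1)}$.*

The lower bound combines Theorems 3.1 and 3.5. The upper bound is Theorem 4.1 when $p<2$, and mirror descent [21] when $p\ge 2$.

| Setting ($p<q$) | Sequential | Parallel (this paper) |
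|---|---|---|
| Nonsmooth, $q\le \frac{4p}{p+2}$ | $\varepsilon^{-2/(1+2s)}$ | $\varepsilon^{-2/(1+4s)}$ |
| Nonsmooth, $\frac{4p}{p+2}\le q<2$ | $\varepsilon^{-2/(1+2s)}$ | $\varepsilon^{-p}$ |
| Nonsmooth, $q\ge2$ | $\varepsilon^{-p}$ | $\varepsilon^{-p}$ |
| $\kappa$-Hölder gradient, $q\ge2$ | $\varepsilon^{-p/(1+\kappa(1+p))}$ | $\varepsilon^{-p/(1+\kappa(1+p))}$ |

*Table 1: Optimal number of rounds in high dimension, up to logarithmic factors. The sequential rates are from [5, 12, 18, 20, 21]. The last parallel entry is Corollary 3.3.*

Consider the $\ell_1$ ball. For $q=4/3$, parallelism lowers the number of rounds from $\varepsilon^{-4/3}$ to $\varepsilon^{-1}$, however large the dimension is. For $q=2$, about $\varepsilon^{-1}$ rounds remain necessary, whereas rescaling the Euclidean instance of [4] yields at best $\varepsilon^{-2/3}$.

### 1.2 Overview of the Techniques

The two terms in $\nu$ come from two different hard instances.

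**Main Ideas in the Sparse Lower Bound.** The classical instance for the rate $T^{-1/p}$ is $\max_i(x_{j_i}-i\delta)$, with hidden coordinates $j_i$. Querying all basis vectors exposes it in one round. We add to each piece a *wall*: a convex function that vanishes at the intended solution and covers up the later pieces. If every wall must cover both the next hidden coordinate and the next wall, the Lipschitz constant grows polynomially in $T$. To avoid this, we place the hidden coordinates at the leaves of a tree of nested random sets. One wall of logarithmic size then covers a whole subtree, including the walls inside it. Each piece needs only polylogarithmically many walls.

**Main Ideas in the Dense Lower Bound.** An instance with $T$ dense directions in dimension $n$ has optimality gap about $n^{-s}T^{-1/2}$. Dimension $n\approx T$ hides the directions from a sequential algorithm, and $n\approx T^2$ hides them from a parallel one. This accounts for the factor 2 in $\nu$. For $q=2$, the threshold $T^2$ is due to [4]. We need subgradients with bounded entries, and obtain them from Gaussian isoperimetry.

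**Main Ideas in the Algorithm.** Queries at Gaussian perturbations of a point give information about a whole neighborhood of it. Perturbing all $d$ coordinates would distort the objective too much, so the algorithm must discover which coordinates to perturb. We run a level method and show that only about $a^{-p}$ coordinates of its centers ever reach magnitude $a$. Adding noise to new coordinates has a cost, which is smaller if it is done in batches. Leaving them without noise also has a cost. At every scale, a suitable batching period makes both costs at most $T^{-\nu}$.

### 1.3 Related Work

**Sequential Optimization in Mismatched Geometries.** Bullins, Guzmán, Martínez-Rubio and Molina [5] proved that the optimal nonsmooth error is $T^{-\min\{1/p,\,1/2+s\}}$ up to logarithms. The smooth case is treated in [17, 18]. Those two works use level methods and bound the movement of points selected from nested convex sets, a viewpoint we also take.

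**Lower Bounds for Parallel Optimization.** After [19], Euclidean lower bounds appeared in [1, 23] and $\ell_p$ bounds in [9], with higher-order versions in [8]. Walls were introduced by Bubeck, Jiang, Lee, Li and Sidford [4], and adapted to $p=q\ge2$ in [22]. Hidden random subsets are a classical tool in lower bounds for parallel search [14]. We know of no earlier determination of the parallel complexity for $p<q$.

**Parallel Algorithms.** Randomized smoothing was used to reduce the number of rounds by Duchi, Bartlett and Wainwright [11]. Reusing Gaussian samples at nearby points through a change of measure is due to [4, 6]. The bounds in these works, and in [22], grow polynomially with $d$. For $q=\infty$ and related classes, [7, 10] avoid this by querying far outside the unit ball. Our centers and averaging follow the level methods of [2, 15].

### 1.4 Notation and Preliminaries

**Spaces and Functions.** Let $\mathcal B_p^d$ be the unit $\ell_p$ ball of $\mathbb R^d$, and let $1/q+1/q^*=1$. Let $\mathcal F_q^d$ be the class of convex functions on $\mathbb R^d$ that are 1-Lipschitz in $\|\cdot\|_q$. This class shrinks as $q$ grows. We write $f^*=\min_{\mathcal B_p^d}f$, and $x_J$ for the restriction of $x$ to the coordinates in $J$. Constants $c,C$ depend only on $p$ and $q$. Other parameters are local to each construction.

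**Algorithms and Oracles.** We use the model of [9]. In each round, a $K$-parallel algorithm queries at most $K$ points of $\mathcal B_p^d$, chosen from earlier answers and internal randomness. It finally outputs $\hat x\in\mathcal B_p^d$. A *first-order oracle* returns $f(y)$ and a subgradient $g(y)$, measurable in $y$. An oracle is *local* if it gives the same answer at $y$ for any two functions that agree near $y$. For example, the first-order oracle that returns the subgradient of least Euclidean norm is local.

**Notion of Complexity.** The *round complexity* is the least $T$ for which some $T$-round algorithm achieves $f(\hat x)-f^*\le\varepsilon$ with probability at least $1/2$, for every $f\in\mathcal F_q^d$ and every first-order oracle. Our lower bounds allow any success probability $\gamma\in(0,1)$, and we write $\tau=\ln(3TK/\gamma)$. Each hard instance extends to higher dimensions by ignoring the extra coordinates.

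### 1.5 Organization of the Paper

Section 2 gives a criterion for lower bounds, and Section 3 applies it to the two instances. Section 4 presents the algorithm, and Section 5 lists what remains open. Appendix A states the known facts we use. Appendices B and C contain the omitted proofs.

## 2 General Complexity Bound

Both lower bounds use the following form of the standard argument that an instance is revealed one part at a time [1, 4, 9, 23]. Call a point *admissible* if the algorithm may query it.

**Lemma 2.1.** *Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_T$ be $\sigma$-algebras. Let $f,f_1,\dots,f_T$ be random functions in a given class, with $f_t$ being $\mathcal G_t$-measurable. Suppose that:*

*(a) for every $t\in[T]$ and every admissible $\mathcal G_{t-1}$-measurable point $x$, the functions $f$ and $f_t$ agree near $x$ with probability at least $1-\beta$;*

*(b) for every $\mathcal G_T$-measurable $x\in\mathcal B_p^d$, we have $f(x)-f^*\ge\varepsilon$ with probability at least $1-\beta$.*

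*Then every $T$-round $K$-parallel algorithm with a local oracle has $f(\hat x)-f^*\ge\varepsilon$ with probability at least $1-(TK+1)\beta$.*

*Proof.* Fix the algorithm's random seed, and simulate it by answering round $t$ according to $f_t$. By induction, the simulated queries of round $t$ are $\mathcal G_{t-1}$-measurable, and the simulated output is $\mathcal G_T$-measurable. Apply (a) to each query and (b) to the output, and take a union bound. When all these events hold, locality makes the true run identical to the simulated one. ∎

## 3 Lower Bounds for Parallel Optimization in Mismatched Geometries

### 3.1 A Sparse Instance

**Theorem 3.1.** *Let $1\le p<q\le\infty$. Assume $d\ge C(T\tau)^C$ if $q<\infty$, and $\ln d\ge C\ln^2(2T\tau)$ if $q=\infty$. There is a random $f\in\mathcal F_q^d$ on which every $T$-round $K$-parallel algorithm with a local oracle has*
$$f(\hat x)-f^*\ge c\,\tau^{-4}\,T^{-1/p}$$
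*with probability at least $1-\gamma$. For $q<\infty$, this holds even if all of $\mathbb R^d$ is admissible.*

**Parameters.** Set
$$k=\lceil 2\log_2(4T^2K/\gamma)\rceil,\quad M=(T+1)k,\quad L=\lceil\log_2M\rceil,\quad h=\lceil\log_LM\rceil\le L,$$
$$\Lambda=2kL^2,\qquad G=\Lambda^{1/q^*},\qquad \delta=\tfrac14M^{-1-1/p}.$$
If $q<\infty$, let $\bar q=q$ and $m=\lceil(2L^2)^{q-1}\rceil$. If $q=\infty$, let $\bar q=p$ and $m=\lceil(20\Lambda/\delta)^p\rceil$. Finally, let $n_0=2\lceil(10/\delta)^{\bar q}\rceil$ and $d=(6mL)^hn_0$. Since $L^h\le LM$, this dimension is within the bounds of the theorem.

**The tree.** Take the complete ordered $L$-ary tree of depth $h$. We give each node $v$ a set $A_v$, starting from $A_{\rm root}=[d]$. For an internal node $v$, split $A_v$ in increasing order into $L$ equal blocks $B_c$, one for each child $c$. Then let $A_c$ be a uniformly random subset of $B_c$ of size $|B_c|/(6m)$.

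Number the leaves from left to right. For each leaf $i\le M$, choose $j_i$ uniformly from $A_i$, a set of size $n_0$. Every choice uses fresh randomness.

**The objective.** The wall of a block $B$ is
$$W_B(x)=\max\big\{\langle u,x_B\rangle:\ u\in[0,1]^B,\ \|u\|_{q^*}^{q^*}\le 2k\big\}.$$
It is nonnegative, and it vanishes when $x\le0$. Let $R(i)$ consist of all right siblings of the nodes on the path from the root to leaf $i$, including those of the leaf itself. Define
$$w_i(x)=\sum_{c\in R(i)}W_{B_c}(x),\qquad \phi_i(x)=x_{j_i}+w_i(x),$$
$$f_t(x)=\frac12\max\Big\{\frac1G\max_{i\le tk}\big(\phi_i(x)-i\delta\big),\ 2\|x\|_q-4\Big\},\qquad f=f_{T+1}.$$
The norm term disposes of distant queries, as in [9].

The set $\{j_i\}$ and the blocks $B_c$, $c\in R(i)$, are pairwise disjoint. So $\phi_i$ is a maximum of linear forms $\langle u,\cdot\rangle$ with
$$u\in[0,1]^d,\qquad \|u\|_{q^*}^{q^*}\le1+2k(L-1)h\le\Lambda. \tag{3.1}$$
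Thus $\phi_i$ is $G$-Lipschitz, and $f_t\in\mathcal F_q^d$.

The key fact is that the wall of a block covers every such form supported on a random subset of the block.

**Lemma 3.2.** *Fix $x$ with $\|x\|_{\bar q}\le5$. Let $A$ be a uniformly random subset of $B$ of size $|B|/(6m)$. With probability at least $1-2^{-k}$, every $u\in[0,1]^A$ with $\|u\|_{q^*}^{q^*}\le\Lambda$ satisfies*
$$\langle u,x_A\rangle\le W_B(x)+\delta/4 .$$

The later pieces are hidden with a margin, so the instance survives local smoothing.

**Corollary 3.3.** *In Theorem 3.1, let $q\ge2$ and $\kappa\in(0,1]$. Replace $\mathcal F_q^d$ by the class of convex functions with $\|\nabla f(x)-\nabla f(y)\|_{q^*}\le\|x-y\|_q^\kappa$. Then the conclusion holds with error $c\,\tau^{-C}\,T^{-\kappa-(1+\kappa)/p}$.*

Up to logarithms, this error is attained with one query per round: by [18, Theorem 1] for $p<2$, and by [20] for $p\ge2$.

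**Remark 3.4.** For $q=\infty$, some restriction on the queries is necessary. Take $p=2$. Gaussian smoothing with standard deviation $\varepsilon/\sqrt{\ln d}$ changes $f$ by $O(\varepsilon)$, so $\varepsilon^{-1}\mathrm{polylog}(d/\varepsilon)$ rounds of unrestricted queries suffice [11, 7]. By Theorem 3.1, feasible queries need about $\varepsilon^{-2}$ rounds.

### 3.2 A Dense Instance

**Theorem 3.5.** *Let $1\le p\le2$, $q\ge p$ and $d\ge CT^2\tau$. There is a random $f\in\mathcal F_q^d$ on which every $T$-round $K$-parallel algorithm with a local oracle has*
$$f(\hat x)-f^*\ge c\,\tau^{-3/2}\,T^{-1/2-2s}$$
*with probability at least $1-\gamma$, even if all of $\mathbb R^d$ is admissible.*

Let $M=T+1$ and $\lambda=\lceil C_0\sqrt\tau\rceil$, for a large absolute constant $C_0$. Work in dimension $n=(32\lambda M)^2$, and set
$$r_i=(2(M-i)+1)\lambda,\qquad b=\frac{n^{1-1/p}}{4\sqrt M},\qquad \mu=\frac{b}{2(4n+M)}.$$
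Let $z^1,\dots,z^M$ be independent standard Gaussian vectors in $\mathbb R^n$. Write $B(z,r)$ for a closed Euclidean ball, and let $D=\{u:\|u\|_\infty\le2\lambda,\ \|u\|_2\le2\sqrt n\}$. For $i\le t\le M$, define
$$E_i^t=\Big\{u\in D\cap B(z^i,r_i):\ \langle u,z^l\rangle\ge-\frac n{4M}\ \text{ for all } l\le t,\ l\ne i\Big\}.$$
For a compact convex set $E$, let $\phi_E(x)=\max_{u\in E}\big(\langle u,x\rangle-\mu\|u\|_2^2\big)$, with $\phi_\emptyset=-\infty$. The instance is
$$F_t=\max\Big\{-b,\ \max_{i\le t}\big(\phi_{E_i^t}-i\mu\big)\Big\},\qquad f_t=\frac{F_t}{2\lambda n^{1-1/q}},\qquad f=f_M .$$
The bound on $\|u\|_\infty$ gives $f_t\in\mathcal F_q^n$. The shrinking radii $r_i$ make each piece cover the later ones. The linear constraints make all pieces negative at a common point.

## 4 A Matching Parallel Algorithm

Since $\mathcal F_q^d\subseteq\mathcal F_2^d$ for $q\ge2$, and $\nu=1/p$ in that range, it suffices to treat $q\le2$.

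**Theorem 4.1.** *Let $1\le p<q\le2$. For every $d$ and every $T\ge3$, there is a randomized first-order algorithm that uses $T$ rounds of at most $T^3$ queries, all in $\mathcal B_p^d$, and satisfies*
$$\mathbb E f(\hat x)-f^*\le C(\ln T)^C\,T^{-\nu}\qquad\text{for every } f\in\mathcal F_q^d .$$

### 4.1 The Method

The method runs in phases of $N=2^h$ rounds, where $h$ is large in terms of $p$ and $q$. We write $A\lesssim B$ for $A\le Ch^CB$. Set
$$\rho=p+\frac1h\le q,\qquad \psi(v)=\|v\|_\rho^\rho,\qquad r=1-\frac{h^7}N\ge\frac12,\qquad \mathcal X=r\mathcal B_p^d .$$
Note that $0\le\psi\le1$ on $\mathcal X$. Each scale $k=0,1,\dots,2h$ has a size, a magnitude, a period and a noise level:
$$n_k=2^k,\qquad a_k=n_k^{-1/p},\qquad P_k=\max\{1,n_k/N\},\qquad \sigma_k=15h\,a_k\sqrt{n_k/N^3}.$$
The *cut* at $y$ is the affine minorant $c_y(v)=f(y)+\langle g(y),v-y\rangle$ of $f$.

**One phase.** The input is a point $x_0\in\mathcal X$ and a level $\ell\in\mathbb R$. Set $Q_0=\mathcal X$ and $v_0=0$. For $t=1,\dots,N$, do the following.

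1. *Choose the noise.* Say that coordinate $j$ *visits scale $k$* at step $t'$ if that step was good (see item 4) and $|v_{t',j}|\ge a_k/2$. Let $S_k^t$ be the set of coordinates that visited scale $k$ at least $P_k$ times during the steps $t'\le P_k\lfloor(t-1)/P_k\rfloor$. Set $\Sigma_t=\sum_k\sigma_k^2\,\mathrm{diag}(\mathbf 1_{S_k^t})$.
2. *Query.* Set $\tilde x_t=(1-\frac1N)x_{t-1}+\frac1Nv_{t-1}$. Draw $I$ uniformly from $\{0,\dots,N^2-1\}$, and then draw $I$ independent points from $\mathcal N(\tilde x_t,\Sigma_t)$. Query those that lie in $\mathcal B_p^d$.
3. *Cut.* Let $Q_t=\{v\in Q_{t-1}:c_y(v)\le\ell\text{ for all queried }y\}$. Abort if $Q_t$ is empty. Otherwise let $v_t$ minimize $\psi$ over $Q_t$.
4. *Average.* Call step $t$ *good* if $\psi(v_t)-\psi(v_{t-1})\le2/N$. In that case set $x_t=(1-\frac1N)x_{t-1}+\frac1Nv_t$. Otherwise set $x_t=x_{t-1}$.

The phase returns $x_N\in\mathcal X$.

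### 4.2 Analysis

In Lemmas 4.2–4.5 and Proposition 4.6, assume $\ell\ge\min_{\mathcal X}f$. Every $Q_t$ then contains the minimizers of $f$ over $\mathcal X$, so the phase does not abort. The first three lemmas hold for every realization of the run.

**Lemma 4.2 (Movement).** *Let $a\ge N^{-3}$.*

*(a) Let $Q'\subseteq Q\subseteq\mathcal X$ be nonempty compact convex sets, with $\psi$-minimizers $v'$ and $v$. If $\max\{|v_j|,|v'_j|\}\le a$ for all $j\in J$, then*
$$\|(v'-v)_J\|_\alpha^\alpha\le16\,a^{\alpha-p}\big(h(\psi(v')-\psi(v))\big)^{\alpha/2}\qquad\text{for }\alpha\in\{q,2\}.$$

*(b) At most $64h^3a^{-p}$ coordinates $j$ satisfy $\max_t|v_{t,j}|\ge a$.*

The matrices $\Sigma_t$ are nondecreasing in $t$. Put $\Sigma_0=0$, and let $\omega_t=\mathbb E_\zeta\|\zeta\|_q$ for $\zeta\sim\mathcal N(0,\Sigma_t-\Sigma_{t-1})$.

**Lemma 4.3 (Cost of the noise).** *(a) $\sum_t\omega_t\lesssim N^{-\nu}$. (b) A point drawn from $\mathcal N(\tilde x_t,\Sigma_t)$ lies outside $\mathcal B_p^d$ with probability at most $N^{-2}$.*

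**Lemma 4.4 (Coverage by the noise).** *At each good step one can write $v_t-v_{t-1}=\Delta_t'+\Delta_t''$, with $\Delta'_t$ supported on the coordinates where $\Sigma_{t,jj}>0$, so that*
$$\sum_j\frac{(\Delta'_{t,j}/N)^2}{\Sigma_{t,jj}}\le1\qquad\text{and}\qquad\frac1N\sum_{t\ \rm good}\|\Delta_t''\|_q\lesssim N^{-\nu}.$$

For the analysis only, extend $g$ to a measurable choice of subgradients on $\mathbb R^d$. Let $V(y,v)=(c_y(v)-\ell)_+$.

**Lemma 4.5 (Unseen cuts).** *If $y\sim\mathcal N(\tilde x_t,\Sigma_t)$ is a fresh sample, then $\mathbb E\,V(y,v_t)^2\lesssim N^{-2}$.*

Together these lemmas give a contraction.

**Proposition 4.6.** *$\mathbb E(f(x_N)-\ell)_+\le e^{-1/2}(f(x_0)-\ell)_++Ch^CN^{-\nu}$.*

*Proof of Theorem 4.1.* Take the largest $h$ with $2hN+2\le T$. If $h$ is not large enough for the analysis, then $T$ is bounded and the output $0$ suffices.

Otherwise, query $0$. For each level $\ell=f(0)-i/N$, $i=0,\dots,N$, run $2h$ consecutive phases starting from $0$. Run the levels in parallel. In a last round, evaluate the outputs of the runs that did not abort, and return the best. Each round has at most $(N+1)N^2\le T^3$ queries.

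Some level lies in $[\min_{\mathcal X}f,\ \min_{\mathcal X}f+1/N]$. By Proposition 4.6, the expected value of its output exceeds that level by at most $e^{-h}+3Ch^CN^{-\nu}$. Also $\min_{\mathcal X}f\le f^*+h^7/N$, by scaling a minimizer. The theorem follows because $\nu\le1$ and $N\ge cT/\ln T$. ∎

## 5 Conclusion

For nonsmooth objectives, parallel queries replace the exponent $1/2+s$ by $1/2+2s$, up to the barrier $1/p$ set by hidden coordinates. The absence of a high-dimensional speedup found in [9] therefore persists for $q\ge2$ and fails for $p<q<2$.

We have not determined the complexity of smooth objectives for $p<q<2$. For $q=\infty$ our lower bound needs quasi-polynomial dimension, and we do not know whether polynomial dimension suffices. We have not optimized the logarithmic factors or the number of queries per round.

## References

[1] E. Balkanski, Y. Singer. Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880.

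[2] A. Ben-Tal, A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Math. Program.* 102, 2005.

[3] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory* 63, 2017.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

[6] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.

[7] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Parallel submodular function minimization. *NeurIPS*, 2023.

[8] J. P. Contreras, C. Guzmán, D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987.

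[9] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR* 21(5), 2020. arXiv:1811.01903.

[10] J. Diakonikolas, C. Guzmán. Optimization on a finer scale: Bounded local subgradient variation perspective. arXiv:2403.16317.

[11] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2012.

[12] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

[13] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

[14] R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.* 36, 1988.

[15] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.

[16] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

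[17] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[18] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.

[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.

[20] A. Nemirovski, Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.* 25, 1985.

[21] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[22] Z. Nie, A. Shyam, B. Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844.

[23] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

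## A Additional Background

**Fact A.1 (Gaussian concentration [16]).** Let $z\sim\mathcal N(0,I_n)$ and $\lambda>0$.

(i) If $A$ is Borel and $\mathbb P[z\in A]\ge1/2$, then $\mathbb P[\mathrm{dist}_2(z,A)\ge\lambda]\le e^{-\lambda^2/2}$.

(ii) If $F$ is 1-Lipschitz in $\|\cdot\|_2$, then $\mathbb P[F(z)\ge\mathbb EF(z)+\lambda]\le e^{-\lambda^2/2}$. In particular, $|\|z\|_2-\sqrt n|\le\lambda+1$ with probability at least $1-2e^{-\lambda^2/2}$.

**Fact A.2 (Change of measure).** Let $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ diagonal. Let $w$ be supported where $\Sigma_{jj}>0$, with $\sum_jw_j^2/\Sigma_{jj}\le1$. Then every measurable $U\ge0$ satisfies $\mathbb EU(\xi+w)\le(e\,\mathbb EU(\xi)^2)^{1/2}$. This follows from the Cauchy–Schwarz inequality, since the likelihood ratio has second moment $\exp(\sum_jw_j^2/\Sigma_{jj})$.

**Fact A.3 (Local smoothing [13]; see also [9, Appendix A]).** Let $2\le q\le\infty$, $d\ge3$, $\kappa\in(0,1]$ and $\eta>0$. There is a map $\mathcal S$ from $\mathcal F_q^d$ to differentiable convex functions such that:

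- $|\mathcal Sf-f|\le\eta$;
- $\|\nabla\mathcal Sf(x)-\nabla\mathcal Sf(y)\|_{q^*}\le C(\min\{q,\ln d\}/\eta)^\kappa\|x-y\|_q^\kappa$;
- if $f=\tilde f$ within $\ell_q$ distance $2\eta$ of $x$, then $\mathcal Sf=\mathcal S\tilde f$ within distance $\eta$ of $x$.

**Remark A.4 (Randomized sequential algorithms).** The speedup in Theorem 4.1 does not come from randomization alone. We recall the standard argument (cf. [3]). Let $p\le2$, and let $n\in[16T,32T)$ be a power of two. With Hadamard rows $H_i\in\{\pm1\}^n$ and random signs $\epsilon_i$, put $f(x)=n^{-1/q^*}\max_i\epsilon_i\langle H_i,x\rangle$. The feasible point $-n^{-1/p-1/2}\sum_i\epsilon_iH_i$ has value $-n^{-1/2-s}$.

A first-order oracle can scan the indices by decreasing $|\langle H_i,x\rangle|$ and stop at the first nonnegative term. Each query then exposes at most two new signs in expectation. With probability at least $3/4$, half of the signs are unexposed after $T$ queries. In that case $f(\hat x)<0$ has conditional probability at most $2^{-8}$.

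## B Omitted Proofs from Section 3

### B.1 The Sparse Instance

*Proof of Lemma 3.2.* Replacing $x$ by its positive part leaves $W_B(x)$ unchanged and does not decrease $\langle u,x_A\rangle$. So we may label $B$ as $\{1,2,\dots\}$ with $x_1\ge x_2\ge\dots\ge0$. Write $A=\{\alpha_1<\alpha_2<\cdots\}$. Any $i$ given elements all lie in $A$ with probability at most $(6m)^{-i}$. Hence
$$\mathbb P[\alpha_i\le im]\le\binom{im}{i}(6m)^{-i}\le(e/6)^i\le2^{-i}.$$
With probability at least $1-2^{-k}$, therefore, $\alpha_i>im$ for every $i>k$. Assume this, and fix $u$ as in the statement.

Suppose $q<\infty$. For $i\le k$, set $u'_i=u_{\alpha_i}$. For $i>k$, set $u'_j=u_{\alpha_i}/m$ for all $j$ with $(i-1)m<j\le im$. These positions are distinct, and we set the other entries to zero. Mass has moved only to coordinates where $x$ is at least as large, so $\langle u',x_B\rangle\ge\langle u,x_A\rangle$. Moreover $u'\in[0,1]^B$, and
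$$\|u'\|_{q^*}^{q^*}\le k+m^{1-q^*}\Lambda\le2k,$$
because $m^{q^*-1}=m^{1/(q-1)}\ge2L^2$. Thus $\langle u,x_A\rangle\le W_B(x)$.

Suppose $q=\infty$. The terms with $i\le k$ contribute at most $W_B(x)$. The others contribute at most $\|u\|_1x_m\le5\Lambda m^{-1/p}\le\delta/4$. ∎

*Proof of Theorem 3.1.* Let $\mathcal H_i$ be generated by $j_1,\dots,j_i$ and the sets $A_v$ on the paths to leaves $1,\dots,i$. Then $\phi_i$ is $\mathcal H_i$-measurable. We apply Lemma 2.1 with $\mathcal G_t=\mathcal H_{tk}$.

Fix $t\in[T+1]$, and let $x$ be an admissible $\mathcal G_{t-1}$-measurable point. If $\|x\|_{\bar q}>5$, then $q<\infty$, and both $f$ and $f_t$ equal $\|\cdot\|_q-2$ within distance 1 of $x$. So assume $\|x\|_{\bar q}\le5$.

*Step 1: each wall covers the next piece.* Let $(t-1)k<i<M$. Let $c$ be the highest node on the path to leaf $i+1$ that is not on the path to leaf $i$. Then $i$ is the last leaf in the subtree of the sibling immediately to the left of $c$. Consequently
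$$R(i)=\{c\}\cup R',\qquad R(i+1)=R'\cup R'',$$
where $R'$ consists of the right siblings of $c$ and of its ancestors, and $R''$ consists of descendants of $c$.

The sum $\sum_{c'\in R''}W_{B_{c'}}(x)$, with or without the extra term $x_{j_{i+1}}$, equals $\langle u,x\rangle$ for some $u$ that is supported on $A_c$ and satisfies (3.1). Given $\mathcal H_i$, the point $x$ and the block $B_c$ are fixed, and $A_c$ is a uniformly random subset of $B_c$. By Lemma 3.2, with probability at least $1-2^{-k}$,
$$\max\{\phi_{i+1}(x),\,w_{i+1}(x)\}\le w_i(x)+\delta/4. \tag{B.1}$$

*Step 2: the point misses a hidden coordinate.* At most $(10/\delta)^{\bar q}\le n_0/2$ coordinates have $x_j<-\delta/2$. So for $i>(t-1)k$, given $\mathcal H_{i-1}$, the event $x_{j_i}<-\delta/2$ has probability at most $1/2$. With probability at least $1-2^{-k}$, some $i$ with $(t-1)k<i\le tk$ therefore satisfies
$$x_{j_i}\ge-\delta/2. \tag{B.2}$$

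*Step 3: condition (a).* With probability at least $1-M2^{-k}$, all the inequalities (B.1) hold and some $i$ satisfies (B.2). For every $i'>i$ we then have
$$\phi_{i'}(x)-i'\delta\le w_i(x)+(i'-i)\frac\delta4-i'\delta\le w_i(x)-i\delta-\frac{3\delta}4\le\phi_i(x)-i\delta-\frac\delta4 .$$
The pieces are $G$-Lipschitz, so $f=f_t$ within $\ell_q$ distance $\delta/(8G)$ of $x$.

*Step 4: condition (b).* The coordinates $j_i$ are distinct, so $x^*=-M^{-1/p}\sum_{i\le M}e_{j_i}$ is feasible. All walls vanish there. Since $M^{-1/p}=4M\delta$, we get $f^*\le-2M\delta/G$. On the other hand, (B.2) with $t=T+1$ and $w_i\ge0$ give $f(x)\ge-M\delta/G$.

Lemma 2.1 thus applies with $\beta=M2^{-k}$ and $\varepsilon=M\delta/G=M^{-1/p}/(4G)$. Since $k\ge4$, we have $k\le2^{k/2}$, and so $(TK+1)\beta\le4T^2K2^{-k/2}\le\gamma$. Finally $k,L=O(\tau)$ and $G\le\Lambda$, which gives $\varepsilon\ge c\tau^{-4}T^{-1/p}$. ∎

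*Proof of Corollary 3.3.* Apply Fact A.3 to $f$ and to every $f_t$, with $\eta=\delta/(16G)$. The radius obtained above is at least $2\eta$, so condition (a) is preserved. Condition (b) holds with $\varepsilon-2\eta\ge\varepsilon/2$. In the dimension of the construction, $\ln d\le C\tau^2$, so the Hölder constant is at most $C\tau^CT^{\kappa(1+1/p)}$. Divide all the functions by this constant. ∎

### B.2 The Dense Instance

*Proof of Theorem 3.5.* Let $\mathcal G_t$ be generated by $z^1,\dots,z^t$, and put $\beta_0=e^{-\lambda^2/2}$. We will use
$$\frac{n}{4M}=8\lambda\sqrt n,\qquad r_i\le\frac{\sqrt n}{16},\qquad \lambda+1\le\frac{\sqrt n}{16}.$$
For Steps 1 and 2, let $t\le T$ and let $x$ be $\mathcal G_{t-1}$-measurable.

*Step 1: future constraints are slack.* Let $i\le t$. If $E_i^t$ is empty, so is $E_i^M$. Otherwise the maximizer $u_i$ in $\phi_{E_i^t}(x)$ is the Euclidean projection of $x/(2\mu)$ onto $E_i^t$. It is $\mathcal G_t$-measurable, and $\|u_i\|_2\le2\sqrt n$. So for each $l>t$, except with probability $\beta_0$,
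$$\langle u_i,z^l\rangle\ge-2\lambda\sqrt n>-\frac n{4M}.$$
The projection is continuous in $x$. When these inequalities hold, it follows that $\phi_{E_i^M}=\phi_{E_i^t}$ near $x$.

*Step 2: future pieces are covered.* Condition on $\mathcal G_{t-1}$, and define
$$D_t=\Big\{u\in D:\langle u,z^l\rangle\ge-\frac n{4M}\ \text{ for all }l<t\Big\},\qquad\Phi(z)=\phi_{D_t\cap B(z,\,r_t-\lambda)}(x).$$
The function $\Phi$ is upper semicontinuous, with values in $[-\infty,\infty)$. Let $\mathfrak m$ be a median of $\Phi$ under the standard Gaussian measure.

Fix $i>t$. By Fact A.1(i), except with probability $2\beta_0$, there are $z'\in B(z^t,\lambda)$ and $z''\in B(z^i,\lambda)$ with $\Phi(z'')\le\mathfrak m\le\Phi(z')$. Since $r_i\le r_t-2\lambda$,
$$E_i^M\subseteq D_t\cap B(z'',r_t-\lambda),\qquad D_t\cap B(z',r_t-\lambda)\subseteq E_t^t .$$
Hence $\phi_{E_i^M}(x)\le\Phi(z'')\le\Phi(z')\le\phi_{E_t^t}(x)$. Because of the offsets, piece $i$ is either identically $-\infty$ or strictly below $\phi_{E_t^t}-t\mu$ near $x$.

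Steps 1 and 2 give condition (a), with failure probability at most $(M^2+2M)\beta_0\le3n\beta_0$.

*Step 3: condition (b).* Let $x$ be $\mathcal G_T$-measurable, and put $Z=\sum_iz^i$. Except with probability $(2n+3M+2)\beta_0\le3n\beta_0$, all of the following hold:
$$\big|\|z^i\|_2-\sqrt n\big|\le\frac{\sqrt n}{16}\ \ (i\le M),\qquad\|Z\|_2\le2\sqrt{nM},\qquad\|z^M\|_\infty\le\lambda,$$
$$\langle z^M,z^l\rangle\ge-\lambda\|z^l\|_2\ \ (l<M),\qquad\langle z^M,x\rangle\ge-\lambda\|x\|_2 .$$
Then every $u\in E_i^M$ satisfies
$$\langle u,Z\rangle\ge\|z^i\|_2(\|z^i\|_2-r_i)-n/4\ge n/2 .$$
Since $p\le2$, we have $\|Z\|_p\le2n^{1/p}\sqrt M$. So $F_M(-Z/\|Z\|_p)\le-b$.

Now let $u=z^M+\lambda x/\|x\|_2$, or $u=z^M$ if $x=0$. This vector lies in $D\cap B(z^M,r_M)$, and $\langle u,z^l\rangle\ge-2\lambda\|z^l\|_2\ge-n/(4M)$ for $l<M$. Thus $u\in E_M^M$. Also $\langle u,x\rangle\ge0$, so $F_M(x)\ge-\mu(4n+M)=-b/2$.

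Lemma 2.1 applies with $\beta=3n\beta_0$ and
$$\varepsilon=\frac{b}{4\lambda n^{1-1/q}}=\frac{n^{-s}}{16\lambda\sqrt M}\ge c\,\tau^{-3/2}\,T^{-1/2-2s}.$$
For $C_0$ large enough, $(TK+1)\beta\le\gamma$. ∎

## C Omitted Proofs from Section 4

### C.1 Movement of the Centers

*Proof of Lemma 4.2.* Let $\Delta=v'-v$, $m_j=\max\{|v_j|,|v_j'|\}$ and $\Psi=\psi(v')-\psi(v)$. Coordinates with $m_j=0$ are omitted below. Optimality of $v$ gives $\langle\nabla\psi(v),\Delta\rangle\ge0$. Between $v_j$ and $v_j'$, the second derivative of $|\cdot|^\rho$ is almost everywhere at least $\rho(\rho-1)m_j^{\rho-2}\ge m_j^{\rho-2}/h$. Taylor's formula with integral remainder gives
$$\sum_j\Delta_j^2m_j^{\rho-2}\le2h\Psi. \tag{C.1}$$
Also $a^{-\rho}\le8a^{-p}$, because $a\ge2^{-3h}$.

(a) Write $|\Delta_j|^\alpha=m_j^{\alpha-\rho}\,(\Delta_j^2m_j^{\rho-2})^{\alpha/2}\,(m_j^\rho)^{1-\alpha/2}$. We have $\sum_jm_j^\rho\le2$, so Hölder's inequality gives
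$$\|\Delta_J\|_\alpha^\alpha\le a^{\alpha-\rho}(2h\Psi)^{\alpha/2}\,2^{1-\alpha/2}\le16a^{\alpha-p}(h\Psi)^{\alpha/2}.$$

(b) We use the dyadic argument of Rademacher and Menshov. Let $\chi(z)=\min\{|z|,a\}$, applied coordinatewise. We claim that
$$|\chi(v_j')-\chi(v_j)|\le\min\{1,a/m_j\}\,|\Delta_j| .$$
The only nontrivial case is when the two absolute values are $m_j>a$ and $z<a$. There $a-z\le\frac a{m_j}(m_j-z)$.

Since $\min\{1,a/m_j\}^2\le(a/m_j)^{2-\rho}$, inequality (C.1) yields, for $t'\le t$,
$$\|\chi(v_t)-\chi(v_{t'})\|_2^2\le16h\,a^{2-p}\big(\psi(v_t)-\psi(v_{t'})\big).$$
Each interval $[0,t]$ is a union of at most $h+1$ dyadic intervals, and $v_0=0$. By Cauchy–Schwarz,
$$\max_t\chi(v_{t,j})^2\le(h+1)\sum_{[t',t'']\ \rm dyadic}\big(\chi(v_{t'',j})-\chi(v_{t',j})\big)^2 .$$
Sum over $j$. For each of the $h+1$ dyadic lengths, the increments of $\psi$ add up to at most 1. So $\sum_j\max_t\chi(v_{t,j})^2\le64h^3a^{2-p}$. Each coordinate counted in (b) contributes $a^2$ to this sum. ∎

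### C.2 The Noise

Both costs at scale $k$ will be bounded by
$$\varepsilon_k=\begin{cases}a_k(n_k/N)^{3/2}=N^{-1/p}(n_k/N)^{3/2-1/p},& n_k\le N,\\[2pt] a_kP_k^{2/q-1/2}=N^{-1/p}P_k^{2/q-1/2-1/p},& n_k>N.\end{cases}$$
The first expression is at most $N^{-1/p}$. The second is monotone in $P_k\in[1,N]$, with endpoint values $N^{-1/p}$ and $N^{-1/2-2s}$. Hence
$$\varepsilon_k\le N^{-\nu}\qquad\text{for every }k. \tag{C.2}$$
By Lemma 4.2(b), at most $256h^3n_k$ coordinates ever visit scale $k$. In particular, $|S_k^t|\le256h^3n_k$.

*Proof of Lemma 4.3.* (a) Put $S_k^0=\emptyset$. Since $q\le2$, a standard Gaussian vector on $n$ coordinates has expected $\ell_q$ norm at most $n^{1/q}$. So
$$\sum_t\omega_t\le\sum_k\sigma_k\sum_t|S_k^t\setminus S_k^{t-1}|^{1/q}.$$
If $n_k\le N$, the $k$-th term is at most $\sigma_k|S_k^N|\lesssim\varepsilon_k$. If $n_k>N$, the set $S_k^t$ changes at most $N/P_k$ times. By Hölder's inequality and $n_k=NP_k$, the term is then at most
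$$\sigma_k(N/P_k)^{1-1/q}|S_k^N|^{1/q}\lesssim\frac{a_k\sqrt{P_k}}N\,(N/P_k)^{1-1/q}(NP_k)^{1/q}=\varepsilon_k .$$
Now sum over the $2h+1$ scales and use (C.2).

(b) The point $\tilde x_t$ is a convex combination of $x_0,v_0,\dots,v_{t-1}$. Define $u_j\ge0$ by letting $u_j^p$ be the same combination of $|x_{0,j}|^p,|v_{0,j}|^p,\dots,|v_{t-1,j}|^p$. Then $|\tilde x_{t,j}|\le u_j$ and $\sum_ju_j^p\le r^p$.

The center of each earlier good step has weight at least $\frac1N(1-\frac1N)^N\ge\frac1{4N}$. So $j\in S_k^t$ implies $u_j^p\ge(a_k/2)^pP_k/(4N)$. As $1\le p\le2$, this gives
$$u_j^{p-2}\le8a_k^{p-2}N/P_k .$$
Let $y\sim\mathcal N(\tilde x_t,\Sigma_t)$. Concavity of $z\mapsto z^{p/2}$ gives
$$\mathbb E|y_j|^p\le(u_j^2+\Sigma_{t,jj})^{p/2}\le u_j^p+u_j^{p-2}\Sigma_{t,jj},$$
where the last term is absent if $\Sigma_{t,jj}=0$. Summing over $j$ and using $n_k\le NP_k$,
$$\mathbb E\|y\|_p^p\le r^p+\sum_k|S_k^t|\,\sigma_k^2\,\frac{8a_k^{p-2}N}{P_k}\le r^p+Ch^5\sum_k\frac{n_k}{N^2P_k}\le r^p+\frac{Ch^6}N .$$
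Since $r=1-h^7/N$, we get $\mathbb E\|y\|_p\le1-1/N$ for large $h$.

As a function of the underlying standard Gaussian variables, $\|y\|_p$ is Lipschitz with constant at most $\sum_k\sigma_k|S_k^t|^{1/p-1/2}\lesssim N^{-3/2}$. By Fact A.1(ii), $\mathbb P[\|y\|_p>1]\le\exp(-N/(Ch^C))$. This is at most $N^{-2}$ for large $h$. ∎

*Proof of Lemma 4.4.* Fix a good step $t$. Let $\Delta=v_t-v_{t-1}$ and $m_j=\max\{|v_{t-1,j}|,|v_{t,j}|\}$. Put $j$ in $J_k$ if $k$ is the smallest index with $m_j\ge a_k$. Then $m_j\le2a_k$ on $J_k$, and Lemma 4.2(a) gives
$$\|\Delta_{J_k}\|_2^2\le64h\,a_k^2\,n_k/N. \tag{C.3}$$
Let $\Delta_t'$ be the restriction of $\Delta$ to $\bigcup_k(J_k\cap S_k^t)$. Then
$$\sum_j\frac{(\Delta'_{t,j}/N)^2}{\Sigma_{t,jj}}\le\sum_k\frac{\|\Delta_{J_k}\|_2^2}{N^2\sigma_k^2}\le\frac{64(2h+1)}{225h}\le1 .$$
The remaining coordinates form $\Delta_t''$. They are of three kinds.

*Small coordinates: $m_j<a_{2h}=N^{-2/p}$.* By Lemma 4.2(a), their contribution to $\|\Delta''_t\|_q$ is
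$$\lesssim a_{2h}^{1-p/q}N^{-1/2}=N^{-1/2-2s}.$$

*Falling coordinates: $j\in J_k\setminus S_k^t$ and $|v_{t,j}|<a_k/2$.* Here $a_k/2\le|\Delta_j|\le4a_k$. By (C.3), there are at most $256hn_k/N$ of them. In particular, there are none unless $n_k\ge N/(256h)$. Their contribution is therefore
$$\lesssim a_k(n_k/N)^{1/q}=n_k^{-s}N^{-1/q}\lesssim N^{-1/p}.$$

*Waiting coordinates: $j\in J_k\setminus S_k^t$ and $|v_{t,j}|\ge a_k/2$.* Such a coordinate visits scale $k$ at step $t$. It enters $S_k^t$ within $P_k$ steps of its $P_k$-th visit, so it is waiting at scale $k$ in at most $2P_k$ good steps. Let $U_t$ count the waiting coordinates of scale $k$ at step $t$. Then $\sum_tU_t\lesssim P_kn_k$. By (C.3) and Hölder's inequality, their contribution to $\frac1N\sum_t\|\Delta''_t\|_q$ is
$$\lesssim a_k\sqrt{n_k/N}\cdot\frac1N\sum_{t:\,U_t\ge1}U_t^{1/q-1/2}.$$
If $n_k\le N$, the last average is at most $\frac1N\sum_tU_t\lesssim n_k/N$. If $n_k>N$, concavity bounds it by $(\frac1N\sum_tU_t)^{1/q-1/2}\lesssim P_k^{2/q-1}$. In both cases the contribution is $\lesssim\varepsilon_k$.

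Add the three kinds over all scales and use (C.2). ∎

### C.3 Progress in One Phase

*Proof of Lemma 4.5.* Condition on the steps before $t$. Draw $N^2$ independent points $y_1,y_2,\dots$ from $\mathcal N(\tilde x_t,\Sigma_t)$, of which the algorithm uses the first $I$. Let $v^{(i)}$ minimize $\psi$ over $Q_{t-1}$ subject to the cuts at the feasible points among $y_1,\dots,y_i$. Then $v_t=v^{(I)}$, and $y_{i+1}$ is independent of $v^{(i)}$. Hence
$$\mathbb EV(y,v_t)^2=\frac1{N^2}\sum_{i=0}^{N^2-1}\mathbb EV(y_{i+1},v^{(i)})^2 .$$
If $y_{i+1}$ is feasible, then $c_{y_{i+1}}(v^{(i+1)})\le\ell$. Lemma 4.2(a) with $a=1$ then gives
$$V(y_{i+1},v^{(i)})^2\le\|v^{(i+1)}-v^{(i)}\|_q^2\le256h\big(\psi(v^{(i+1)})-\psi(v^{(i)})\big).$$
These bounds sum to at most $256h$.

If $y_{i+1}$ is infeasible, we use $V(y_{i+1},v^{(i)})\le f(v^{(i)})-\min_{\mathcal X}f\le2$. By Lemma 4.3(b), this case has probability at most $N^{-2}$. Altogether, $\mathbb EV(y,v_t)^2\le(256h+4)/N^2$. ∎

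*Proof of Proposition 4.6.* Put $\theta=1/N$ and $\Omega=\sum_t\omega_t$. Fix a realization of the run. For a fresh $\xi\sim\mathcal N(0,\Sigma_t)$, define
$$F_t(x)=\mathbb E_\xi f(x+\xi),\qquad \Gamma_t=(F_t(x_t)-\ell)_+ .$$
Then $F_0=f$, and $f\le F_t$ by Jensen's inequality. Splitting $\xi$ into independent increments gives $F_t\le F_{t-1}+\omega_t$ and $\mathbb E_\xi\|\xi\|_q\le\Omega$.

At a step that is not good, $\Gamma_t\le \Gamma_{t-1}+\omega_t$. At a good step, set
$$y=\tilde x_t+\theta\Delta_t'+\xi=x_t-\theta\Delta_t''+\xi .$$
The functions $f$ and $c_y$ are 1-Lipschitz and agree at $y$. Also $c_y$ is affine and $c_y\le f$. Therefore
$$\begin{aligned}f(x_t+\xi)&\le c_y(x_t+\xi)+2\theta\|\Delta_t''\|_q\\&=(1-\theta)\,c_y(x_{t-1}+\xi)+\theta\,c_y(v_t+\xi)+2\theta\|\Delta_t''\|_q\\&\le(1-\theta)f(x_{t-1}+\xi)+\theta\big(\ell+V(y,v_t)+\|\xi\|_q+2\|\Delta_t''\|_q\big).\end{aligned}$$
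Let $Y_t=\mathbb E_\xi V(\tilde x_t+\theta\Delta_t'+\xi,\,v_t)$. Averaging over $\xi$ gives
$$\Gamma_t\le(1-\theta)\Gamma_{t-1}+\omega_t+\theta\big(Y_t+\Omega+2\|\Delta_t''\|_q\big).$$

The values $\psi(v_t)$ are nondecreasing and lie in $[0,1]$, so at least $N/2$ steps are good. Unrolling the recursion,
$$(f(x_N)-\ell)_+\le \Gamma_N\le e^{-1/2}\Gamma_0+2\Omega+\frac1N\sum_{t\ \rm good}\big(Y_t+2\|\Delta_t''\|_q\big).$$
Lemmas 4.3(a) and 4.4 bound the terms in $\Omega$ and $\Delta''_t$ by $Ch^CN^{-\nu}$.

It remains to bound $Y_t$. With the run fixed, Lemma 4.4 lets us apply Fact A.2 to the shift $\theta\Delta_t'$. At every good step,
$$Y_t\le\big(e\,\mathbb E_\xi V(\tilde x_t+\xi,v_t)^2\big)^{1/2}.$$
By Jensen's inequality and Lemma 4.5, the expectation of the right side over the run is $\lesssim1/N\le N^{-\nu}$. This proves the proposition. ∎
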